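\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kK}{\kappa_{\mathrm{Kelly}}}

\title{Utility maximization without forecasts: the exact minimax value in jump models with nonlinear wealth dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor observes the present coefficients of a market but has no model for their future. We determine exactly how well she can compete, in expected utility of terminal wealth, with an investor who knows the model. The utilities are arbitrary Inada utilities. The markets are driven by marked point processes and Brownian motion. They have concave margin payments, nonnegative interest, bounded coefficients, and compact convex constraints that keep the loss at a jump away from total ruin. The minimax value is the conjugate of a separately convex envelope in two variables, and it is approached by feedback rules. It follows that the best guaranteed fraction of the optimal utility gain is the best constant in an inequality of Burkholder type. We characterize the utilities for which this fraction is positive. We also compute the best fraction available to fractional Kelly rules. It can be zero when the optimal fraction is positive.
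\end{abstract}

\section{Introduction}

This paper asks how much of the optimal expected utility can be secured without forecasting. The investor trades in an incomplete market with jumps, under convex constraints, and pays for frictions such as a spread on borrowed money or a fee on borrowed stock. As in Cuoco and Liu \cite{CL}, the frictions enter the wealth equation through a concave margin payment function.

Our starting point is the work of Junca and Serrano \cite{JS}. They give a sufficient condition for optimality in such markets and solve it in two cases: logarithmic utility with arbitrary predictable coefficients, and power utility with deterministic coefficients. In both cases the portfolio at time $t$ is computed from the coefficients at time $t$. This is exceptional, see Hakansson \cite{Hak}. In general the optimal portfolio contains the hedging demand of Merton \cite{Mer}, which depends on the joint law of future returns and future coefficients.

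We call a \emph{rule} a way of investing that uses no knowledge of future coefficients. Our main result, Theorem \ref{main}, concerns two arbitrary Inada utilities $U_1,U_2$ of terminal wealth and the class of all bounded markets defined in Section 2. It states that
\[
\max_{\text{rules}}\ \inf_{\text{markets}}\Bigl\{\Exp U_1(V_T^{x,\text{rule}})-\sup_\pi \Exp U_2(V_T^{w,\pi})\Bigr\}
=\sup_{h>0}\inf_{z>0}\,\{G(z,h)+zx-hw\}.
\]
Here $x,w$ are the initial capitals, $U_i^*$ is the convex dual of $U_i$, and $G$ is the largest function below $U_1^*(z)-U_2^*(h)$ that is convex in $z$ and convex along rays from the origin. Thus a game over non-Markovian markets of any dimension reduces to a convexification in the plane. A nearly optimal rule keeps track of her wealth and of one state-price density. From these two numbers it builds an auxiliary utility, and it holds a fraction of the portfolio that is locally optimal for that utility.

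The choice $U_2=U_1$, $w=x$ gives the minimax regret. The choice $U_2=\kappa U_1$ gives the \emph{competitive ratio}, the largest fraction of the optimal utility gain that one rule can guarantee in all markets. We identify this ratio with the best constant in a martingale inequality (Corollary \ref{ratio}). It is positive if and only if the utility satisfies a growth condition at infinity and its dual satisfies conditions of $\Delta_2$ and $\nabla_2$ type at the initial marginal utility (Theorem \ref{positive}).

The usual way to invest without forecasts is to hold a fraction of the log-optimal, or Kelly, portfolio, see MacLean et al.\ \cite{MZB}. Theorem \ref{kelly} gives the exact ratio of this class, allowing any predictable fraction in $[0,1]$. It is positive only if the dual utility is locally of quadratic order. Fractional Kelly rules are optimal when relative risk aversion is nondecreasing and at least one. In general they can lose an arbitrarily large factor, even for real-analytic utilities.

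The cost of ignoring hedging demand has been studied model by model. Haugh et al.\ \cite{HKW} and Guasoni and Robertson \cite{GR} bound the loss of a given policy by pairing it with a state-price density, an idea we also use. See Eccles and Lee \cite{EL} for a recent computation of this cost. Local maximization of utility is due to Kallsen \cite{Kal}, see also \v{C}ern\'y and Ruf \cite{CR}. The universal portfolios of Cover \cite{Cov} need less information than our rules, but they compete with constant portfolios and not with all strategies. We know of no earlier determination of the minimax value for general utilities.

The method combines convex duality, as in \cite{CK,CL,JS}, with Burkholder's correspondence between biconvex functions and zigzag martingales \cite{B81,B91}, see also Aumann and Hart \cite{AH}. Foster et al.\ \cite{FRS1,FRS2} showed that Burkholder functions yield algorithms for online prediction. The additional difficulty here is that the market is incomplete and the competitor is not observed, so a portfolio and a state-price density have to be found together. Inequality \eqref{key} is the step that makes this possible.

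The paper is organized as follows. Section 2 describes the markets and the rules. Section 3 studies the function $G$. Section 4 proves the main result. Section 5 treats competitive ratios, and Section 6 contains examples.

\section{Market model, non-linear wealth dynamics and the minimax problem}

Fix a horizon $T>0$. Consider a filtered probability space satisfying the usual conditions. It carries a multidimensional Brownian motion $W$ and a marked point process with mark space $E$, counting measure $N(dy,dt)$ and local characteristics $(\lambda_t,F_t(dy))$. Thus the compensator of $N$ is $\nu_t(dy)\,dt$, where $\nu_t:=\lambda_tF_t$. There are a money account with rate $r_t$ and $d$ risky assets,
\[
dS^i_t=S^i_{t-}\Bigl[\mu^i_t\,dt+\sigma^i_t\,dW_t+\int_E f^i(t,y)\,N(dy,dt)\Bigr],\qquad i=1,\dots,d.
\]
The constraint set $K_t\subset\R^d$ is compact and convex and contains $0$. The margin payment function $g(t,\pi)$ is finite and concave in $\pi$, with $g(t,0)=0$. The \emph{coefficients} $r,\mu,\sigma,f,K,g$ are predictable. Put
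\[
b_t(\pi):=r_t+g(t,\pi)+\pi\cdot(\mu_t-r_t\mathbf 1).
\]
A \emph{portfolio} is a predictable process with $\pi_t\in K_t$. Its wealth $V=V^{x,\pi}$ solves
\begin{equation}\label{wealth}
dV_t=V_{t-}\Bigl[b_t(\pi_t)\,dt+\pi_t^\top\sigma_t\,dW_t+\int_E\pi_t\cdot f(t,y)\,N(dy,dt)\Bigr],\qquad V_0=x.
\end{equation}

By a \emph{market} we mean a model of this form in which $r_t\ge0$ and, for some constant $M\ge1$,
\begin{equation}\label{A}
\lambda_t,\ |\sigma_t|,\ |f(t,y)|,\ |\pi|,\ |b_t(\pi)|\le M,\qquad M^{-1}\le 1+\pi\cdot f(t,y)\le M \tag{A}
\end{equation}
for all $(\omega,t,y)$ and all $\pi\in K_t$. We call $M$ a \emph{bound} of the market. The bound, the dimensions and the probability space may vary from one market to another. No Markov or martingale representation property is assumed. Concavity and $r_t\ge0$ give
\begin{equation}\label{star}
b_t(\alpha\pi)\ge\alpha\, b_t(\pi),\qquad 0\le\alpha\le1.
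\end{equation}

\begin{definition}
A \emph{rule} assigns a portfolio to each market, subject to the following condition. Suppose two markets have the same filtered probability space and the same $W$ and $N$, and their coefficients agree on $[0,\tau]$ for a stopping time $\tau$. Then the assigned portfolios agree $dt\otimes\Prob$-a.e.\ on $[0,\tau]$.
\end{definition}

This is the usual notion of a nonanticipative strategy in a stochastic differential game, see Buckdahn and Li \cite{BL}.

A \emph{utility} is a strictly increasing, strictly concave $C^1$ function $U:(0,\infty)\to\R$ with $U'(0+)=\infty$ and $U'(\infty)=0$. We write $I:=(U')^{-1}$ and $U^*(h):=\sup_{x>0}\{U(x)-hx\}$. For every $\eta>0$ there is a constant $C_\eta$ with
\begin{equation}\label{sublinear}
U(x)\le C_\eta+\eta x,\qquad -U^*(h)\le C_\eta+\eta h.
\end{equation}
Fix two utilities $U_1,U_2$. For a market and a rule $\mathcal R$ that assigns the portfolio $\pi$ to it, put
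\[
J(x;\mathcal R):=\Exp U_1(V_T^{x,\pi})\in[-\infty,\infty),\qquad
\vartheta(w):=\sup_{\pi'}\Exp U_2(V_T^{w,\pi'})\in\R.
\]
The supremum is over all portfolios, so it is the value of an investor who knows the model. The problem is to maximize $\inf_{\text{markets}}\{J(x;\mathcal R)-\vartheta(w)\}$ over rules.

\section{Main tool: zigzag martingales}

Let $\eta_1,\dots,\eta_n$ be independent fair signs, and let $a_j=a_j(\eta_1,\dots,\eta_{j-1})\in(-1,1)$. Define
\begin{equation}\label{zigzag}
Z_j:=\prod_{i\le j}(1+a_i\eta_i),\qquad H_j:=\prod_{i\le j,\ i\text{ odd}}(1+a_i\eta_i),\qquad L_j:=Z_j/H_j.
\end{equation}
All three are positive martingales starting at $1$. We call $(Z,H):=(Z_n,H_n)$ a \emph{zigzag pair}, and $\calZ$ denotes the set of all such pairs, with $n$ arbitrary. Put $\Phi(z,h):=U_1^*(z)-U_2^*(h)$ and
\begin{align}
G(z,h)&:=\inf_{(Z,H)\in\calZ}\Exp\,\Phi(zZ,hH),\qquad z,h>0,\label{defG}\\
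B(x,w)&:=\sup_{h>0}\inf_{z>0}\,\{G(z,h)+zx-hw\},\qquad x,w>0.\label{defB}
\end{align}

\begin{lemma}\label{envelope}
Either $G\equiv-\infty$, or $G$ is finite and continuous and has the following properties.
\begin{enumerate}
\item[(i)] $G$ is convex and nonincreasing in $z$, and concave and nondecreasing in $h$.
\item[(ii)] $t\mapsto G(tz,th)$ is convex and nonincreasing on $(0,\infty)$.
\item[(iii)] There is $C>0$ such that, for each $\eta>0$, the function $G(z,h)+\eta z+Cz/h$ is bounded below.
\end{enumerate}
In either case, $G$ dominates every finite function below $\Phi$ that is convex in $z$ and along rays.
\end{lemma}

\begin{proof}
By \eqref{defG}, $G$ is upper semicontinuous, $G\le\Phi$, and $G$ is nonincreasing in $z$ and concave and nondecreasing in $h$. We may begin a zigzag pair with one nontrivial step, odd or even, and continue with either of two given pairs according to its sign. Hence $G$ is midpoint convex along rays and along the lines $h=\text{const}$.

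If $G=-\infty$ at one point, midpoint convexity spreads this value over the line $h=\text{const}$ through that point, and then over every ray. Otherwise $G$ is finite. Being locally bounded above, it is then convex in both directions. A finite convex-concave function on an open rectangle is continuous \cite[Theorem 35.1]{Roc}. By \eqref{sublinear}, the convex function $t\mapsto G(tz,th)$ is bounded above by $o(t)$ as $t\to\infty$, so it is nonincreasing.

The last assertion of the lemma follows from Jensen's inequality, applied at each step of \eqref{zigzag}. For (iii), convexity gives $G(z,1)\ge-C-Cz$ for some $C>0$. For $h\le1$, (ii) gives
\begin{equation}\label{lowh}
\Phi(z,h)\ge G(z,h)\ge G(z/h,1)\ge -C-Cz/h.
\end{equation}
For $h\ge1$ we have $\Phi(z,h)\ge U_1(\eta)-\eta z-U_2^*(1)$. So $\Phi\ge \text{const}-\eta z-Cz/h$ everywhere. The right side is affine in $z$ and along rays, and therefore lies below $G$.
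\end{proof}

The next lemma turns convexity along rays into an inequality that can be used in an incomplete market. Subscripts $x,z,h$ denote partial derivatives.

\begin{lemma}\label{smooth}
Assume $G$ is finite, and fix $x_0,w_0,\eps>0$. Then $B$ is finite. Moreover, there are an open set $\calO\subset(0,\infty)^2$, an upper semicontinuous function $\Gamma$ on $(0,\infty)\times[0,\infty)$ that is smooth on $\calO$ and equal to $-\infty$ elsewhere, and a smooth function $\psi:\calO\times(0,\infty)\to(0,\infty)$, with the following properties.
\begin{enumerate}
\item[(a)] $\Gamma(x,h)\le U_1(x)-U_2^*(h)$ on $\calO$, and $\Gamma(x_0,h_0)-h_0w_0>B(x_0,w_0)-\eps$ for some $h_0>0$.
\item[(b)] $0<h\Gamma_h\le x\Gamma_x$ on $\calO$. We put $\alpha:=h\Gamma_h/(x\Gamma_x)\in(0,1]$.
\item[(c)] For $s=(x,h)\in\calO$ we have $\psi(s,1)=1$ and, for all $\rho>0$,
\begin{equation}\label{key}
\Gamma\bigl(x(1-\alpha(s)+\alpha(s)\rho),\,h\psi(s,\rho)\bigr)-\Gamma(s)\ \ge\ h\Gamma_h(s)\,\bigl(\rho\,\psi(s,\rho)-1\bigr).
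\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: regularization.} The function $\Gamma^0(x,h):=\inf_z\{G(z,h)+zx\}$ is jointly concave by Lemma \ref{envelope}(i), and it is finite for $x>C/h$ by (iii). Also $B(x,w)\le U_1(x)-U_2(w)$. Hence $B(x,w)=\sup_h\{\Gamma^0(x,h)-hw\}$ is finite and concave in $x$, and so continuous in $x$. Choose $x_1<x_0$ and $h_1$ with $\Gamma^0(x_1,h_1)-h_1w_0>B(x_0,w_0)-\eps$.

Let $k$ be a smooth probability density with compact support in $(0,\delta)$. Define
\begin{gather*}
\bar G(z,h):=\iint G(ze^{u},he^{-v})k(u)k(v)\,du\,dv,\qquad \widetilde G(z,h):=\bar G(z,h)-\delta\sqrt{z/h},\\
\Gamma(x,h):=\inf_{z>0}\{\widetilde G(z,h)+zx\}.
\end{gather*}
The function $\widetilde G$ is smooth, and it is convex and nonincreasing along rays. It satisfies $\widetilde G_z<0<\widetilde G_{zz}$, $\widetilde G_{hh}<0<\widetilde G_h$, and
\[
G(ze^\delta,he^{-\delta})-\delta(1+z/h)\le\widetilde G(z,h)\le\Phi(z,h)-\delta\sqrt{z/h}.
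\]
Therefore $\Gamma\le U_1(x)-U_2^*(h)$, and for $x>\delta/h$,
\begin{equation}\label{approx}
\Gamma(x,h)\ge\Gamma^0\bigl(e^{-\delta}(x-\delta/h),\,he^{-\delta}\bigr)-\delta .
\end{equation}
Taking $h_0=h_1e^\delta$ and $\delta$ small proves (a).

\emph{Step 2: the domain.} The function $\Gamma$ is concave and upper semicontinuous. Taking $z=1$ shows that $\Gamma\to-\infty$ as $h\to0$, locally uniformly in $x$. We set $\Gamma(x,0):=-\infty$.

The map $(z,h)\mapsto(-\widetilde G_z(z,h),h)$ is a diffeomorphism onto an open set $\calO$. For $(x,h)\in\calO$ the infimum defining $\Gamma$ is attained at the corresponding $z$, and
\[
\Gamma_x=z,\qquad\Gamma_h=\widetilde G_h>0,\qquad\Gamma_{hh}=\widetilde G_{hh}-\widetilde G_{zh}^2/\widetilde G_{zz}<0.
\]
The derivative of $t\mapsto\widetilde G(tz,th)$ at $t=1$ is $h\Gamma_h-x\Gamma_x$, which proves (b).

Suppose $(x,h)\notin\calO$. Since $-\widetilde G_z\to\infty$ as $z\to0$, we must have $x\le\lim_{z\to\infty}(-\widetilde G_z)=\lim_{z\to\infty}(-\bar G_z)$. Then $\bar G(z,h)+zx$ is nonincreasing in $z$, and the square root term forces $\Gamma(x,h)=-\infty$.

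\emph{Step 3: the function $\psi$.} Let $x',w'>0$. The function $h'\mapsto\Gamma(x',h')-h'w'$ is finite for large $h'$ by \eqref{approx}. It tends to $-\infty$ at $0$ and, by \eqref{sublinear}, at $\infty$. So it has a unique maximizer $\chi(x',w')$, characterized by $\Gamma_h(x',\chi)=w'$. By the implicit function theorem, $\chi$ is smooth.

Given $s=(x,h)\in\calO$ and $\rho>0$, put
\[
z:=\Gamma_x(s),\quad w:=\Gamma_h(s),\quad x':=x(1-\alpha+\alpha\rho),\quad w':=w\rho,\quad h':=\chi(x',w'),
\]
and $\psi(s,\rho):=h'/h$. Clearly $\psi(s,1)=1$. Since $\alpha zx=hw$, we have $zx'-hw'=zx-hw$.

Let $t:=\Gamma_x(x',h')/z$. Then $\widetilde G_h(tz,h')=w'$, so $h'$ maximizes the concave function $u\mapsto\widetilde G(tz,u)-uw'$. We compare with $u=th$ and then use convexity along the ray:
\begin{align*}
\Gamma(x',h')-h'w'&=\widetilde G(tz,h')+tzx'-h'w'\\
&\ge\widetilde G(tz,th)+t(zx'-hw')\\
&\ge\widetilde G(z,h)+(t-1)(hw-zx)+t(zx-hw)=\Gamma(s)-hw.
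\end{align*}
This is \eqref{key}.
\end{proof}

\section{Duality approach and main result}

We first show that no rule guarantees more than $B$. The odd steps of a zigzag pair become bets at known odds. The even steps become fair bets whose effect on future coefficients is known only to the competitor.

\begin{lemma}\label{upper}
Let $c>B(x,w)$. There is a finite family of pure-jump markets, with one risky asset and $r=g=0$, such that every rule has $J(x;\mathcal R)-\vartheta(w)<c$ in at least one of them.
\end{lemma}

\begin{proof}
\emph{Step 1: one pair for all $h$.} Let $\mathcal K$ be the set of functions
\[
\phi(h)=\Exp\,\Phi(zZ,hH)+zx-hw,\qquad z>0,\ (Z,H)\in\calZ.
\]
Each is concave, continuous and bounded above, and tends to $-\infty$ as $h\to\infty$. The set $\mathcal K$ is closed under midpoints, because an even step can split $(z_1+z_2)/2$ into $z_1$ and $z_2$.

Fix $c'\in(B(x,w),c)$. For each $h$, some $\phi\in\mathcal K$ has $\phi(h)<c'$. For small $h_1$, some $\phi$ even has $\phi(h_1)+h_1w<c'$. This $\phi$ is below $c'$ on $(0,h_1]$, since $\phi(h)+hw$ is nondecreasing. By compactness there are finitely many $\phi_i\in\mathcal K$ with $\min_i\phi_i<c'$ on $(0,\infty)$.

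If the minimum of finitely many real concave functions on a convex set is at most $c'$ everywhere, then so is some convex combination of them \cite[Theorem 21.1]{Roc}. Replace its weights $m_i$ by dyadic weights that are at least $(1-\eta)m_i$, with $\eta$ small. As the $\phi_i$ are bounded above, we obtain $\phi\in\mathcal K$ with $\sup\phi<c$.

Let $z$ and $(Z,H)$, given by \eqref{zigzag}, define this $\phi$. Choose $h$ so that $\xi:=I_2(hH)$ satisfies $\Exp[H\xi]=w$. Then
\begin{equation}\label{gap}
\Exp U_1^*(zZ)+zx-\Exp U_2(\xi)=\phi(h)<c.
\end{equation}

\emph{Step 2: the markets.} Put $\xi_j:=\Exp[H\xi\mid\eta_1,\dots,\eta_j]/H_j>0$, and write
\[
\xi_j/\xi_{j-1}=1+\ell_j(\eta_1,\dots,\eta_{j-1};\eta_j).
\]
Since $H_j\xi_j$ is a martingale,
\begin{equation}\label{fair}
\sum_{y=\pm1}(1+a_jy)\ell_j(\,\cdot\,;y)=0\quad(j\text{ odd}),\qquad \ell_j(\,\cdot\,;-1)=-\ell_j(\,\cdot\,;1)\quad(j\text{ even}).
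\end{equation}
Take Poisson times $\tau_j$ of rate $\lambda$ with independent fair marks $Y_j=\pm1$, in their own filtration, and put $\tau_0:=0$. A \emph{key} is a vector $k\in\{\pm1\}^n$ with $k_j=1$ for odd $j$. Given $k$, put $\eta_j:=k_jY_j$. These are independent fair signs.

Market $k$ has $r=\mu=\sigma=g=0$. On $(\tau_{j-1},\tau_j]$, $j\le n$, it has
\[
f(t,y)=\ell_j(\eta_1,\dots,\eta_{j-1};y),\qquad K_t=[0,1]\ \ (j\text{ odd}),\qquad K_t=[-1,1]\ \ (j\text{ even}).
\]
At other times $f=0$ and $K_t=\{0\}$. Condition \eqref{A} holds, because $\ell_j>-1$, and $|\ell_j|<1$ for even $j$.

Let $m$ be the number of indices $j\le n$ with $\tau_j\le T$. The portfolio equal to $k_j$ on $(\tau_{j-1},\tau_j]$ turns $w$ into $\xi_m$. So $\vartheta(w)\ge\Exp U_2(\xi_m)$ in each market.

\emph{Step 3: the value of a rule.} Fix a rule, and let $X_j$ be its wealth at time $\tau_j\wedge T$. Let $\bar\Exp$ denote expectation followed by averaging over all keys. We claim that
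\[
\bar\Exp\bigl[\mathbf 1_{\{\tau_j\le T\}}(Z_jX_j-Z_{j-1}X_{j-1})\bigr]=0.
\]
The position at $\tau_j$ and the event $\{\tau_j\le T\}$ are $\calF_{\tau_j-}$-measurable, and $Y_j$ is independent of $\calF_{\tau_j-}$. For odd $j$, the claim therefore follows from the first identity in \eqref{fair}. For even $j$, the coefficients on $[0,\tau_j]$ do not depend on $k_j$. By the definition of a rule, neither does $X_j$. Averaging over $k_j$ thus replaces $Z_j=Z_{j-1}(1+a_jk_jY_j)$ by $Z_{j-1}$. The claim now follows from the second identity in \eqref{fair}.

Hence $\bar\Exp[Z_mX_m]=x$, and the average of $J(x;\mathcal R)-\vartheta(w)$ over the keys is at most
\[
\bar\Exp U_1^*(zZ_m)+zx-\bar\Exp U_2(\xi_m).
\]
This bound does not depend on the rule. The variables $Z_j,\xi_j$ take finitely many values, and $\Prob(m=n)\to1$ as $\lambda\to\infty$. By \eqref{gap}, the bound is below $c$ for large $\lambda$.
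\end{proof}

We now construct the rules. The feedback is frozen over short random intervals, as in Krasovskii and Subbotin \cite{KS}.

\begin{lemma}\label{lower}
Assume $G$ is finite. For all $x_0,w_0,\eps>0$ and $M\ge1$ there is a rule $\mathcal R_{M,\eps}$, defined on the markets with bound $M$, such that in each of them
\[
J(x_0;\mathcal R_{M,\eps})-\vartheta(w_0)\ge B(x_0,w_0)-2\eps .
\]
The rule uses only past returns and the past and present coefficients and local characteristics.
\end{lemma}

\begin{proof}
Take $\calO,\Gamma,\alpha,\psi,h_0$ from Lemma \ref{smooth}. For $s\in\calO$ define the auxiliary utility and its risk aversion at $1$ by
\[
u_s(\rho):=\int_1^\rho\psi(s,v)\,dv,\qquad\beta(s):=-\partial_\rho\psi(s,1).
\]

\emph{Step 1: trading from a fixed point $s$.} Let $p_t$ be the lexicographically smallest maximizer over $p\in K_t$ of
\begin{equation}\label{local}
b_t(p)-\tfrac12\beta(s)|\sigma_t^\top p|^2+\int_Eu_s\bigl(1+p\cdot f(t,y)\bigr)\,\nu_t(dy).
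\end{equation}
It exists by continuity and compactness, and it is jointly measurable in $(\omega,t,s)$, predictably in $(\omega,t)$, by the measurable maximum theorem \cite[Theorem 18.19]{AB}. We do not need $u_s$ to be concave. Put
\[
\rho_t(y):=1+p_t\cdot f(t,y),\qquad\varphi_t(y):=\psi(s,\rho_t(y)),\qquad v_t:=|\sigma_t^\top p_t|^2.
\]
Move from $p_t$ towards any $\pi\in K_t$, use concavity of $b_t$, and differentiate the other two terms of \eqref{local}. This gives
\begin{equation}\label{foc}
b_t(\pi)-b_t(p_t)-\beta(s)(\pi-p_t)^\top\sigma_t\sigma_t^\top p_t+\int_E(\pi-p_t)\cdot f\,\varphi_t\,d\nu_t\le0.
\end{equation}
The investor holds $\alpha(s)p_t\in K_t$. Call her wealth $X$. She also computes the positive process $H$ from
\begin{gather*}
dH_t=H_{t-}\Bigl[-A_t\,dt-\beta(s)p_t^\top\sigma_t\,dW_t+\int_E(\varphi_t-1)\,N(dy,dt)\Bigr],\\
A_t:=b_t(p_t)-\beta(s)v_t+\int_E(\rho_t\varphi_t-1)\,d\nu_t.
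\end{gather*}
By the product rule, for any portfolio $\pi$ the relative drift of $HV^{w_0,\pi}$ is the left side of \eqref{foc}. So $HV^{w_0,\pi}$ has nonpositive drift. So does $H$, as we see by taking $\pi=0$ and using $r_t\ge0$.

\emph{Step 2: the drift of $\Gamma(X,H)$.} Let $\hat s=(\hat x,\hat h)$ be near $s$. With $\alpha,\beta$ evaluated at $s$, $\psi=\psi(s,\rho)$, and the derivatives of $\Gamma$ evaluated at $\hat s$, define
\begin{align*}
e_0&:=\alpha\hat x\Gamma_x-\hat h\Gamma_h,\\
e_1&:=\alpha^2\hat x^2\Gamma_{xx}-2\alpha\beta\hat x\hat h\Gamma_{xh}+\beta^2\hat h^2\Gamma_{hh}+2\beta\hat h\Gamma_h,\\
e_2(\rho)&:=\Gamma\bigl(\hat x(1-\alpha+\alpha\rho),\hat h\psi\bigr)-\Gamma(\hat s)-\hat h\Gamma_h\,(\rho\psi-1).
\end{align*}
By It\^o's formula and \eqref{star}, when $(X_{t-},H_{t-})=\hat s$ the drift of $\Gamma(X,H)$ is at least
\begin{equation}\label{drift}
b_t(p_t)\,e_0+\tfrac12v_t\,e_1+\int_Ee_2(\rho_t)\,d\nu_t.
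\end{equation}
At $\hat s=s$ we have $e_0=0$, and $e_2\ge0=e_2(1)$ by \eqref{key}. Differentiating twice shows that $e_1=e_2''(1)$ there, so $e_1\ge0$ as well.

Exhaust $\calO$ by compact sets with $C_l\subset\operatorname{int}C_{l+1}$. By uniform continuity there is $\delta_l>0$ with the following property. Whenever $s\in C_l$, $|\hat s-s|\le\delta_l$ and $\rho\in[1/M,M]$, the point $(\hat x(1-\alpha+\alpha\rho),\hat h\psi)$ lies in $\calO$, and
\[
M|e_0|+M^4e_1^-+Me_2(\rho)^-\le\eps/T.
\]
By \eqref{A}, the drift \eqref{drift} is then at least $-\eps/T$. Put $\delta(s):=\delta_l$, where $l$ is the first index with $s\in C_l$. The function $\delta$ does not depend on the market, and it takes finitely many values on each compact subset of $\calO$.

\emph{Step 3: the rule.} Start from $T_0=0$ and $(X_0,H_0)=(x_0,h_0)$. Given $T_i$, put $s_i:=(X_{T_i},H_{T_i})$ and follow Step 1 with $s=s_i$ on $(T_i,T_{i+1}]$, where
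\[
T_{i+1}:=T\wedge\inf\{t>T_i:|(X_t,H_t)-s_i|\ge\delta(s_i)\}.
\]
Hold cash at any time not covered by these intervals. By induction and the choice of $\delta$, the pair $(X,H)$ stopped at $T_i$ stays in a deterministic compact subset of $\calO$, which depends on $i$. Hence
\[
Q_i:=\Gamma(s_i)+\eps T_i/T
\]
is a submartingale, and $H_{T_i}$ and $H_{T_i}V^{w_0,\pi}_{T_i}$ are supermartingales.

By \eqref{A}, $\sup_i\Exp X_{T_i}<\infty$. By Lemma \ref{smooth}(a) and \eqref{sublinear}, for every $\eta>0$ we have $Q_i^+\le C'_\eta+\eta(X_{T_i}+H_{T_i})$. So $(Q_i^+)$ is uniformly integrable. Thus $Q_i$ converges a.s.\ to an integrable limit $Q_\infty$ with $\Exp Q_\infty\ge Q_0$.

The sequence $H_{T_i}$ has a finite limit. The sequence $X_{T_i}$ has a finite positive limit, since $X$ solves \eqref{wealth}. Since $\Gamma$ is upper semicontinuous and $Q_\infty>-\infty$, the limit of $s_i$ lies in $\calO$. Therefore $\inf_i\delta(s_i)>0$ a.s. But $|s_{i+1}-s_i|\ge\delta(s_i)$ whenever $T_{i+1}<T$. So, almost surely, $T_i=T$ for all large $i$. We conclude that
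\[
\Exp\bigl[U_1(X_T)-U_2^*(H_T)\bigr]\ge\Gamma(x_0,h_0)-\eps,\qquad\Exp[H_TV_T^{w_0,\pi}]\le h_0w_0.
\]
The variables $U_1(X_T)$ and $-U_2^*(H_T)$ have integrable positive parts, so both are integrable by the first inequality. The second gives $\vartheta(w_0)\le\Exp U_2^*(H_T)+h_0w_0$. Lemma \ref{smooth}(a) now yields the stated bound. The construction up to any stopping time uses only the data up to that time, so it defines a rule.
\end{proof}

\begin{theorem}\label{main}
For any two utilities $U_1,U_2$ and all $x,w>0$,
\[
\max_{\mathcal R}\ \inf_{\text{\rm markets}}\,\{J(x;\mathcal R)-\vartheta(w)\}=B(x,w).
\]
This value is finite if and only if, for some $C>0$,
\begin{equation}\label{finite}
U_2^*(h)\le U_1(C/h)+C\qquad\text{for all }0<h\le1.
\end{equation}
\end{theorem}

\begin{proof}
If $G$ is finite, minimizing over $z$ in \eqref{lowh} gives \eqref{finite}. Conversely, \eqref{finite} gives $\Phi\ge-C-Cz/h$ for $h\le1$, and the proof of Lemma \ref{envelope}(iii) shows that $G$ is finite. By Lemma \ref{smooth}, $B$ is finite exactly when $G$ is.

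By Lemma \ref{upper}, no rule guarantees more than $B(x,w)$. It remains to find one rule that guarantees $B(x,w)$ in all markets when $G$ is finite. Fix a free ultrafilter on the positive integers. In a market with bound $M$, let $\pi^j$ and $X^j$ be the portfolio and wealth of $\mathcal R_{j,1/j}$, for $j\ge M$. By \eqref{A}, the predictable processes
\[
\bigl(X^j_-,\ X^j_-\pi^j,\ X^j_-b(\pi^j)\bigr)
\]
are bounded in $L^2(dt\otimes\Prob)$. They take values in the closed convex cone
\[
\{(v,v\pi,v\theta):v\ge0,\ \pi\in K_t,\ -M\le\theta\le b_t(\pi)\}.
\]
Their weak limit along the ultrafilter therefore has the form $(v,v\pi,v\theta)$, with $\pi_t\in K_t$ and $-M\le\theta_t\le b_t(\pi_t)$. We take $\pi=0$ and $\theta=0$ where $v=0$, and assign $\pi$ to the market. This is a rule, since weak limits commute with multiplication by $\mathbf 1_{[0,\tau]}$.

Equation \eqref{wealth} expresses $X^j$ and $X^j_T$ as $L^2$-continuous affine functions of the triple. Hence they converge weakly to $X$ and $X_T$, where $X$ solves \eqref{wealth} with $\theta$ in place of $b(\pi)$. In particular $X_T\le V_T^{x,\pi}$. The functional $\xi\mapsto\Exp U_1(\xi)$ on $L^2_+$ is concave, and it is upper semicontinuous by \eqref{sublinear} and Fatou's lemma. So it is weakly upper semicontinuous. Lemma \ref{lower} gives $\Exp U_1(V_T^{x,\pi})\ge B(x,w)+\vartheta(w)$.
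\end{proof}

\begin{remark}
By Lemma \ref{upper}, the value does not change if the infimum is restricted to pure-jump markets with one risky asset and no interest or margin payments. For $U_1=U_2=\ln$, the function $\Phi=\ln(h/z)$ is convex in $z$ and constant on rays. Then $G=\Phi$ and $B(x,x)=0$, in agreement with the optimality of the logarithmic portfolio in \cite{JS}.
\end{remark}

\section{Competitive ratios}

Fix one utility $U$ and an initial wealth $x$, and compute both $J$ and $\vartheta$ with $U$. For $\kappa\in[0,1]$, a rule is \emph{$\kappa$-competitive} if in every market
\[
J(x;\mathcal R)-U(x)\ge\kappa\,\bigl(\vartheta(x)-U(x)\bigr).
\]
Holding cash is $0$-competitive. Let $\kappa^*$ be the supremum of the attainable $\kappa$. By a change of the unit of wealth and an affine change of $U$, we assume from now on that
\begin{equation}\label{norm}
x=1,\qquad U(1)=0,\qquad U'(1)=1.
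\end{equation}
Put $D(h):=U^*(h)+h$. This function is strictly convex, $D(1)=D'(1)=0$, and $D(h)\sim h$ as $h\to\infty$. Below, $C$ denotes constants that depend only on $U$, and $\asymp$ means equality up to such factors.

\subsection{Arbitrary rules}

\begin{cor}\label{ratio}
Let $\kappa\in(0,1]$. A $\kappa$-competitive rule exists if and only if
\begin{equation}\label{burk}
\Exp D(Z)\ge\kappa\,\Exp D(H)\qquad\text{for all }(Z,H)\in\calZ.
\end{equation}
In that case, for all $z>0$, $(Z,H)\in\calZ$ and $0<h\le1$,
\begin{equation}\label{burk2}
\Exp D(zZ)\ge\kappa\,\Exp D(H),\qquad U(1/h)\ge\kappa\,(U^*(h)+1).
\end{equation}
\end{cor}

\begin{proof}
Apply Theorem \ref{main} with $U_1=U$ and $U_2=\kappa U$. A $\kappa$-competitive rule exists if and only if $B(1,1)\ge0$. We have $B(1,1)=\sup_h\inf_z\mathcal G(z,h)$, where
\[
\mathcal G(z,h):=G(z,\kappa h)+z-\kappa h=\inf_{\calZ}\Exp[D(zZ)-\kappa D(hH)].
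\]
The function $h\mapsto\inf_z\mathcal G(z,h)$ is upper semicontinuous and at most $-\kappa D(h)$. So $B(1,1)\ge0$ if and only if $\mathcal G(z,1)\ge0$ for all $z$. This is the first inequality of \eqref{burk2}.

It is implied by its special case $z=1$, which is \eqref{burk}. Indeed, under \eqref{burk} the convex function $\mathcal G(\cdot,1)\le D$ touches $D$ at $1$, so its subgradient there is $D'(1)=0$.

Finally, for $h\le1$, Lemma \ref{envelope}(ii) gives
\[
U^*(z)-\kappa U^*(h)\ge G(z,\kappa h)\ge G(z/h,\kappa)\ge\kappa-z/h.
\]
Since $\inf_z\{U^*(z)+z/h\}=U(1/h)$, the second inequality of \eqref{burk2} follows.
\end{proof}

\begin{theorem}\label{positive}
Under the normalization \eqref{norm}, $\kappa^*>0$ if and only if the following three conditions hold.
\begin{enumerate}
\item[\rm(G)] $\limsup_{t\to\infty}U(tU(t))/U(t)<\infty$.
\item[$(\Delta_2)$] For some $C$, $D(1+2t)+D(1-2t)\le C\,D(1+t)$ for all small $t$ of either sign.
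\item[$(\nabla_2)$] For some $c>1$, $D(1+ct)\ge2c\,D(1+t)$ for all small $t>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the growth condition.} We show that (G) is equivalent to
\begin{equation}\label{G2}
D(h)\le C\,U(1/h),\qquad0<h\le1/2.
\end{equation}
Since $U(tU(t))-U(t)\le U^*(1/t)$, \eqref{G2} implies (G). Conversely, suppose $U(tU(t))\le C_0U(t)$ for large $t$, with $C_0\ge1$. The function $U(v)/(v-1)$ decreases on $(1,\infty)$. So $U(v)\le2C_0v/t$ for $v\ge tU(t)\ge2$, while $U(v)\le C_0U(t)$ for $v\le tU(t)$. Thus $U^*(2C_0/t)\le C_0U(t)$. For small $h$ this gives $U^*(h)\le C_0U(2C_0/h)\le CU(1/h)$, and \eqref{G2} follows.

\emph{Step 2: necessity.} Suppose \eqref{burk2} holds with $\kappa>0$. Its second inequality gives \eqref{G2}. In the two constructions below, the pair is stopped at the first negative sign: all later $a_j$ are $0$.

For $(\Delta_2)$, let $z=1+t/2$ and $a=\pm t/16$. Take $96$ steps, with $a_j=a$ for odd $j$ and $a_j=-a/(1+a)$ for even $j$. Then $Z\in\{1,1-a,1+2a\}$, so $zZ$ lies between $1$ and $1+t$. With probability $2^{-96}$ we have $H=(1+a)^{48}=1\pm3t+O(t^2)$. For small $|t|$, \eqref{burk2} gives $D(1+t)\ge\kappa2^{-96}D(1\pm2t)$.

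For $(\nabla_2)$, let $0<t\le4^{-m}$ and $z=1+t$. Take $2m$ steps, with $a_j=2^{j-1}t/(1+2^{j-1}t)$. Step $j$ moves $zZ_{j-1}=1+2^{j-1}t$ to $1+2^jt$ or to $1$. Hence $\Exp D(zZ)=4^{-m}D(1+4^mt)$. For even $j\ge4$, the pair stops at step $j$ with probability $2^{-j}$. In that event $H\ge1+a_{j-1}\ge1+2^{j-3}t$, so $D(H)\ge2^{j-3}D(1+t)$ by convexity. Therefore
\[
D(1+4^mt)\ge\tfrac18\kappa(m-1)\,4^mD(1+t).
\]
Choose $m$ with $\kappa(m-1)\ge16$, and put $c=4^m$.

\emph{Step 3: sufficiency.} Put $\Psi(t):=D(1+t)$. By $(\Delta_2)$, $D(1+t)\asymp\Psi(|t|)$ for $|t|\le1/2$. By convexity, $|t|\le CD(1+t)$ for $|t|\ge1/2$. Iterating $(\Delta_2)$ and $(\nabla_2)$ gives exponents $1<p\le q$ with
\begin{equation}\label{indices}
C^{-1}(t/s)^p\le\Psi(t)/\Psi(s)\le C(t/s)^q,\qquad0<s\le t\le1.
\end{equation}
Take a zigzag pair. Let $\tau$ be the first $j$ with $|Z_j-1|>1/2$ or $|H_j-1|>1/2$, and $\tau=\infty$ if there is none. Then $H_{j\wedge\tau}-1$ is the transform of the martingale $Z_j-1$ by the predictable multipliers
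\[
\mathbf 1_{\{j\text{ odd},\ j\le\tau\}}H_{j-1}/Z_{j-1}\in[0,3].
\]
By Burkholder's theorems \cite{B66}, the maximal function of such a transform is of weak type $(1,1)$ and strong type $(q+1,q+1)$ in the terminal value of the original martingale. The constants depend only on $q$. Put $H^*:=\max_j|H_{j\wedge\tau}-1|$ and $\zeta:=|Z-1|$. Splitting $Z-1$ according to whether $\zeta>s$, we get
\[
\Prob(H^*>s)\le C\,\Exp\min\{\zeta/s,\ (\zeta/s)^{q+1}\}.
\]
It follows that
\[
\Exp\Psi(H^*\wedge1)\le\sum_{i\ge1}\Psi(2^{1-i})\Prob(H^*>2^{-i})
\le C\,\Exp\sum_{i\ge1}\Psi(2^{-i})\min\{2^i\zeta,(2^i\zeta)^{q+1}\}.
\]
If $\zeta\le1/2$, split the last sum at $2^i\zeta=1$. By \eqref{indices}, both parts are dominated by geometric series, and the sum is at most $C\Psi(\zeta)$. If $\zeta>1/2$, the sum is at most $C\zeta$. Hence $\Exp\Psi(H^*\wedge1)\le C\,\Exp D(Z)$.

Also $\Exp D(Z_{\tau\wedge n})\le\Exp D(Z)$, since $D(Z_j)$ is a submartingale. These two bounds, and $z\le2+CD(z)$, give
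\begin{equation}\label{beforetau}
\Exp[D(H);\tau=\infty]+\Exp[1+Z_\tau;\tau<\infty]\le C\,\Exp D(Z).
\end{equation}

It remains to treat the event $\{\tau<\infty\}$. For $h\le1/2$, \eqref{G2} gives $D(h)\le C(U^*(z)+z/h)$ for every $z$. For $h\ge1/2$ we have $D(h)\le C+h$. So, for all $z,h>0$,
\[
D(h)\le C\,(D(z)+1+h+z/h).
\]
By optional stopping for $H_j$ and $L_j$,
\[
\Exp[D(H);\tau<\infty]\le C\,\Exp D(Z)+C\,\Exp[1+H_\tau+L_\tau;\tau<\infty].
\]
Only one of $H_j,L_j$ moves at step $\tau$. The other stays in $[1/3,3]$, and their product is $Z_\tau$. Hence $H_\tau+L_\tau\le3+3Z_\tau$. With \eqref{beforetau}, this proves $\Exp D(H)\le C\,\Exp D(Z)$. Corollary \ref{ratio} completes the proof.
\end{proof}

\subsection{Fractional Kelly rules}

A \emph{Kelly portfolio} $\hat p$ maximizes \eqref{local} with $u_s=\ln$ and $\beta=1$. Write $\hat V:=V^{1,\hat p}$. In this case the process $H$ in Step 1 of the proof of Lemma \ref{lower}, started at $1$, is $1/\hat V$. So we have the well-known num\'eraire property (cf.\ \cite{KK})
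\begin{equation}\label{numeraire}
\Exp[V_T^{1,\pi}/\hat V_T]\le1\quad\text{for all portfolios }\pi,\qquad\Exp[1/\hat V_T]\le1.
\end{equation}
A \emph{fractional Kelly rule} is a rule whose portfolios have the form $\alpha_t\hat p_t$, with any predictable $\alpha_t\in[0,1]$. Let $\kK\le\kappa^*$ be the supremum of the $\kappa$ that such rules attain. Put
\[
A_\alpha(\rho):=U(1-\alpha+\alpha\rho)-\alpha(1-1/\rho),\qquad\alpha\in[0,1],\ \rho>0.
\]

\begin{theorem}\label{kelly}
Under the normalization \eqref{norm},
\begin{equation}\label{kellyformula}
\kK=\max_{0\le\alpha\le1}\ \inf_{\rho\ne1}\frac{A_\alpha(\rho)}{D(1/\rho)}\ \le\ \inf_{h\ne1}\frac{D(h)}{(1-\sqrt h)^2}.
\end{equation}
Moreover, $\kK>0$ if and only if {\rm(G)} holds and $D(1+t)\asymp t^2$ as $t\to0$.
\end{theorem}

\begin{proof}
Call the maximum $\kappa_0$. It is attained at some $\alpha$ by upper semicontinuity, and $\kappa_0\ge0$ since $A_0=0$. From $U(v)\le v-1$ we get
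\begin{equation}\label{Abound}
\kappa_0D(1/\rho)\le A_\alpha(\rho)\le\alpha(\rho-1)^2/\rho.
\end{equation}
Letting $\rho\to0$ shows that $\kappa_0\le\alpha$.

\emph{The ratio $\kappa_0$ is attained.} Use the fraction $\alpha_t=\alpha\hat V_{t-}/(1-\alpha+\alpha\hat V_{t-})$. By \eqref{star}, the resulting wealth is at least $1-\alpha+\alpha\hat V$. With $H=1/\hat V_T$ we obtain
\[
J\ge\kappa_0\,\Exp D(H)+\alpha(1-\Exp H).
\]
On the other hand, $U(v)\le D(h)+h(v-1)$ and \eqref{numeraire} give $\vartheta\le\Exp D(H)+1-\Exp H$. Since $\Exp H\le1$ and $\alpha\ge\kappa_0$, the rule is $\kappa_0$-competitive.

\emph{No larger ratio is attained.} Let $\kappa>\kappa_0$. For each $a\in[0,1]$ some $\rho$ has $A_a(\rho)<\kappa D(1/\rho)$, and $A_a(\rho)$ is continuous and concave in $a$. By compactness and \cite[Theorem 21.1]{Roc}, there are finitely many $\rho_i$, weights $m_i$ summing to one, and $c>0$, such that
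\[
\sum_im_i\bigl[A_a(\rho_i)-\kappa D(1/\rho_i)\bigr]\le-c\qquad\text{for all }a\in[0,1].
\]
Let the random vector $(\rho,v)$ equal $(\rho_i,I(1/\rho_i))$ with probability $\eps m_i$. With probability $1-\eps$, let it equal the point $(\rho_0,v_0)=(1,1)+O(\eps)$ determined by $\Exp[1/\rho]=\Exp[v/\rho]=1$. Uniformly in $a$,
\[
\Exp U(1-a+a\rho)-\kappa\,\Exp U(v)=\Exp A_a(\rho)-\kappa\,\Exp[U(v)-(v-1)/\rho]\le-c\eps+o(\eps).
\]
Fix $\eps$ for which this is negative. Consider a market with two risky assets, $K_t=\{\pi\ge0:\pi^1+\pi^2\le1\}$ and $r=\mu=\sigma=g=0$. The two prices are multiplied by $\rho$ and $v$ at the first jump of an independent Poisson process, and are otherwise constant. For every $\pi\in K_t$, the gross return at the jump divided by $\rho$ has mean one. By strict concavity of $\ln$, every Kelly portfolio has gross return $\rho$. A predictable fraction is chosen independently of $(\rho,v)$. So every fractional Kelly rule gains less than $\kappa$ times the gain from holding the second asset.

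\emph{The inequality in \eqref{kellyformula}.} Since $A_\alpha\ge0$ for the optimal $\alpha$,
\[
D(h)\ge\sup_\rho\{U(1-\alpha+\alpha\rho)-h\alpha(\rho-1)\}\ge\alpha\sup_\rho\{1-1/\rho-h(\rho-1)\}=\alpha(1-\sqrt h)^2,
\]
and $\alpha\ge\kappa_0$.

\emph{Positivity.} If $\kK>0$, then (G) holds by Theorem \ref{positive}, and $D(1+t)\asymp t^2$ by \eqref{kellyformula} and \eqref{Abound}. Conversely, assume these two conditions. Then $D(h)\ge2a(1-\sqrt h)^2$ for all $h$ and some $a\in(0,1/2]$. From $U(v)=\inf_h\{D(h)+h(v-1)\}$ we get $U(1-a+a\rho)\ge2a(\rho-1)/(\rho+1)$, that is,
\[
A_a(\rho)\ge\frac{a(\rho-1)^2}{\rho(\rho+1)}.
\]
The right side dominates a positive multiple of $D(1/\rho)$ on every interval $(0,\rho_1]$. It does so on $(0,\infty)$ if $U$ is bounded above. If $U$ is unbounded above, then $A_a(\rho)\ge a(U(\rho)-1)$ by concavity, and \eqref{G2} covers large $\rho$.
\end{proof}

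\section{Examples}

We keep the normalization \eqref{norm}.

\subsection{Smooth utilities and growth at infinity}

If $U$ is $C^2$ near $1$ and $U''(1)<0$, then $D(1+t)\asymp t^2$. Each of $\kappa^*$ and $\kK$ is then positive exactly when (G) holds. If $U(t)\asymp\exp((\ln t)^a)$ at infinity, with $0<a<1$, this means $a\le1/2$.

Condition (G) fails for the power utilities $t^\gamma/\gamma$, $0<\gamma<1$, considered in \cite{JS}. The portfolio found there is optimal for deterministic coefficients. No extension of it to random coefficients can guarantee a positive fraction of the optimal gain without forecasts.

\subsection{Increasing relative risk aversion}

\begin{cor}
Suppose $U$ is $C^2$ and not logarithmic, and $-tU''(t)/U'(t)$ is nondecreasing and at least $1$. Then $U(\infty)<\infty$ and
\[
\kappa^*=\kK=\frac{U(\infty)}{1+U(\infty)}.
\]
\end{cor}

\begin{proof}
The function $\omega(v):=-\ln(e^vU'(e^v))$ is convex, nondecreasing and nonconstant, with $\omega(0)=0$. So $U(\infty)=\int_0^\infty e^{-\omega(v)}\,dv$ is finite, and $\omega'(0)\le1/U(\infty)$. Put $\kappa:=U(\infty)/(1+U(\infty))$. Letting $h\to0$ in \eqref{burk2} gives $\kappa^*\le\kappa$.

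For the reverse bound take $\alpha=\kappa$ and $\rho=e^s$ in \eqref{kellyformula}. Since $1-\kappa+\kappa\rho\ge\rho^\kappa$,
\[
A_\kappa(\rho)-\kappa D(1/\rho)\ge\Lambda(s):=U(e^{\kappa s})-\kappa\bigl(1+U^*(e^{-s})\bigr).
\]
Write $s=v+\omega(v)$, an increasing change of variable. Then $\Lambda'(s)=\kappa(e^{-\omega(\kappa s)}-e^{-\omega(v)})$. This is zero or has the sign of
\[
v-\kappa s=\kappa\bigl(v/U(\infty)-\omega(v)\bigr).
\]
The last expression is concave in $v$, vanishes at $0$, and has nonnegative slope there. So $\Lambda$ is nonincreasing on $(-\infty,0]$. On $[0,\infty)$ it is first nondecreasing and then nonincreasing. Since $\Lambda(0)=\Lambda(\infty)=0$, we get $\Lambda\ge0$, and so $\kK\ge\kappa$.
\end{proof}

\subsection{Utilities for which fractional Kelly rules fail}

For $p>1$ let $D_p(h):=|h^{1/p}-1|^p$. Its derivative $\operatorname{sgn}(h-1)|1-h^{-1/p}|^{p-1}$ increases strictly from $-\infty$ to $1$. So $D_p(h)-h$ is the dual of a utility satisfying \eqref{norm}, with $U(\infty)=1$. For $p=4$ it is given by
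\[
U'(t)=\bigl(1+\sqrt[3]{t-1}\,\bigr)^{-4}.
\]
Since $D_p(1+t)\asymp|t|^p$ near $t=0$, Theorem \ref{positive} shows that its ratio $\kappa^*_p$ is positive for every $p>1$. By Theorem \ref{kelly}, $\kK=0$ unless $p=2$.

The gap does not depend on a lack of smoothness. For $0<\delta<1$ take $D=(1-\delta)D_4+\delta D_2$. The corresponding utility is real-analytic, with $U''<0$ everywhere. Inequality \eqref{burk} is linear in $D$, and we may let $h\to1$ in \eqref{kellyformula}. This gives
\[
\kappa^*\ge\min\{\kappa_2^*,\kappa_4^*\}>0,\qquad\kK\le\delta.
\]
Hence $\kappa^*/\kK$ is unbounded over real-analytic utilities.

\begin{thebibliography}{99}

\bibitem{AB} C.~D. Aliprantis and K.~C. Border, \emph{Infinite dimensional analysis}, 3rd ed., Springer, 2006.

\bibitem{AH} R.~J. Aumann and S.~Hart, \emph{Bi-convexity and bi-martingales}, Israel J. Math. \textbf{54} (1986).

\bibitem{BL} R.~Buckdahn and J.~Li, \emph{Stochastic differential games and viscosity solutions of Hamilton--Jacobi--Bellman--Isaacs equations}, SIAM J. Control Optim. \textbf{47} (2008).

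\bibitem{B66} D.~L. Burkholder, \emph{Martingale transforms}, Ann. Math. Statist. \textbf{37} (1966).

\bibitem{B81} D.~L. Burkholder, \emph{A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional}, Ann. Probab. \textbf{9} (1981).

\bibitem{B91} D.~L. Burkholder, \emph{Explorations in martingale theory and its applications}, Lecture Notes in Math. 1464, Springer, 1991, 1--66.

\bibitem{CR} A.~\v{C}ern\'y and J.~Ruf, \emph{On integrability of local utility maximizing strategies}, arXiv:2610.17915 (2026).

\bibitem{Cov} T.~M. Cover, \emph{Universal portfolios}, Math. Finance \textbf{1} (1991).

\bibitem{CL} D.~Cuoco and H.~Liu, \emph{A martingale characterization of consumption choices and hedging costs with margin requirements}, Math. Finance \textbf{10} (2000).

\bibitem{CK} J.~Cvitani\'c and I.~Karatzas, \emph{Convex duality in constrained portfolio optimization}, Ann. Appl. Probab. \textbf{2} (1992).

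\bibitem{EL} D.~J. Eccles and R.~Lee, \emph{Portfolio optimization with interacting fast and slow latent drift factors}, arXiv:2607.01705 (2026).

\bibitem{FRS1} D.~J. Foster, A.~Rakhlin and K.~Sridharan, \emph{ZigZag: a new approach to adaptive online learning}, Conference on Learning Theory, 2017.

\bibitem{FRS2} D.~J. Foster, A.~Rakhlin and K.~Sridharan, \emph{Online learning: sufficient statistics and the Burkholder method}, Conference on Learning Theory, 2018.

\bibitem{GR} P.~Guasoni and S.~Robertson, \emph{Portfolios and risk premia for the long run}, Ann. Appl. Probab. \textbf{22} (2012), 239--284.

\bibitem{Hak} N.~H. Hakansson, \emph{On optimal myopic portfolio policies, with and without serial correlation of yields}, J. Business \textbf{44} (1971).

\bibitem{HKW} M.~B. Haugh, L.~Kogan and J.~Wang, \emph{Evaluating portfolio policies: a duality approach}, Oper. Res. \textbf{54} (2006).

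\bibitem{JS} M.~Junca and R.~Serrano, \emph{Utility maximization in pure-jump models driven by marked point processes and nonlinear wealth dynamics}, arXiv:1411.1103 (2014).

\bibitem{Kal} J.~Kallsen, \emph{A utility maximization approach to hedging in incomplete markets}, Math. Methods Oper. Res. \textbf{50} (1999).

\bibitem{KK} I.~Karatzas and C.~Kardaras, \emph{The num\'eraire portfolio in semimartingale financial models}, Finance Stoch. \textbf{11} (2007).

\bibitem{KS} N.~N. Krasovskii and A.~I. Subbotin, \emph{Game-theoretical control problems}, Springer, 1988.

\bibitem{MZB} L.~C. MacLean, W.~T. Ziemba and G.~Blazenko, \emph{Growth versus security in dynamic investment analysis}, Management Sci. \textbf{38} (1992).

\bibitem{Mer} R.~C. Merton, \emph{An intertemporal capital asset pricing model}, Econometrica \textbf{41} (1973).

\bibitem{Roc} R.~T. Rockafellar, \emph{Convex analysis}, Princeton University Press, 1970.

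\end{thebibliography}

\end{document}
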